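# Four-Dimensional Linear Programming with Violations, via Near-Linear Halfspace Searching over the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan gave fast algorithms for linear programming with at most $k$ violated constraints in two and three dimensions. He left dimension four open, since polytopes there can have quadratic size. We solve the 4-d problem for $n$ arbitrary real halfspaces in $O((n+k^4)n^\varepsilon)$ expected time on a real RAM, for any fixed $\varepsilon>0$.

The main ingredient is a deterministic data structure for halfspace emptiness in $\mathbb R^4$ with $O(n^{1+\varepsilon})$ preprocessing time and $O(n^\varepsilon)$ query time. It needs no assumption on precision or spread. It also yields $O(n^{1+\varepsilon})$ expected time for bichromatic closest pair and the Euclidean minimum spanning tree in $\mathbb R^3$, in place of $O(n^{4/3})$. The same construction shows that a convex 4-polytope with $n$ vertices and facets in total has $O(n^{1+\varepsilon})$ faces.

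**Key words.** computational geometry, linear programming, outliers, range searching, 4-polytopes

## 1 Introduction

**Motivation: outliers in one more dimension.** Suppose that $n$ red and blue points in $\mathbb R^4$ can be separated by a hyperplane once a few mislabeled points are discarded. Finding the hyperplane is an instance of *linear programming (LP) with at most $k$ violations*: given $n$ closed halfspaces in $\mathbb R^d$, minimize a linear function over the points that lie outside at most $k$ of them, or report that there is no such point. In the *feasible* case the halfspaces are promised to have a common point; in the *general* case they are not. Throughout, $d$ is constant, the model is the real RAM, and $\varepsilon>0$ is an arbitrarily small constant.

**LP with violations: earlier work.** Matoušek [14] reduced the problem to $O(k^d)$ dynamic LP operations in the feasible case and $O(k^{d+1})$ in the general case. Chan [4] solved the general case in $O((n+k^2)\log n)$ expected time for $d=2$, and in $O(n\log n+k^{11/4}n^{1/4}\log^{O(1)}n)$ expected time for $d=3$. He covers the shallow levels of the arrangement by $O(k)$ concave chains or surfaces of linear total size, which he obtains from shallow cuttings.

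On the basis of a reduction from affine degeneracy testing, Chan suggested $n+k^d$ as a lower bound. He posed the complexity for $d\ge4$ as an open problem and named an obstacle: the surfaces become too large to build.

**Halfspace searching: earlier work.** The same obstacle appears in a more basic task. A *halfspace emptiness query* asks for a point of a given $n$-point set inside a query halfspace, if there is one. In $\mathbb R^3$, linear space gives logarithmic query time. In $\mathbb R^4$, the standard structures need about $n^2$ space for fast queries, and about $n^{1/3}$ query time with near-linear space [12]. This tradeoff underlies the exponent $4/3$ for Euclidean minimum spanning trees in $\mathbb R^3$, which dates from 1991 [1, 6]. In $\mathbb R^5$ there is an explanation for the difficulty, because Hopcroft's point–line incidence problem reduces to halfspace emptiness [10].

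**Main results.** We show that, up to a factor $n^\varepsilon$, halfspace emptiness is no harder in $\mathbb R^4$ than in $\mathbb R^3$ (Theorem 4.1). From this we obtain $O((nk^{d-4}+k^d)n^\varepsilon)$ expected time for LP with $k\ge1$ violations in every fixed dimension $d\ge4$ (Theorem 5.2). Table 1 compares the bounds.

| problem | previous | refs. | new |
|---|---|---|---|
| LP with violations, 4-d general or 5-d feasible | $O(n\log k+k^{10/3}n^{2/3+\varepsilon}+k^5n^{1/3+\varepsilon})$ | [14, 3] | $O((n+k^4)n^\varepsilon)$, expected |
| $n$ emptiness queries on $n$ points in 4-d | about $n^{4/3}$ | [12] | $O(n^{1+\varepsilon})$ |
| 3-d bichromatic closest pair, minimum spanning tree | $O(n^{4/3})$ | [1, 6] | $O(n^{1+\varepsilon})$, expected |

*Table 1: Time bounds on a real RAM. The first previous bound is the 4-d feasible entry of [4, Table 1], with $k^5$ operations in place of $k^4$.*

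The old 4-d bound is near-linear for $k\le n^{1/10}$, and the new one for $k\le n^{1/4}$. For every $k$, the new bound is within $n^\varepsilon$ of Chan's $n+k^4$. We use that expression as a benchmark only. We prove no lower bound, and the related 3SUM hypothesis has been refuted [2].

The idea is to treat one query parameter as time, so that the input becomes a set of moving points in $\mathbb R^3$. We build 3-d shallow cuttings at a few instants. By LP duality, a query either splits into two shallow queries at these instants or is *blocked* by one of constantly many auxiliary points (Section 2). The answer to a blocked query lies on a silhouette seen from that point, which reduces the problem to points moving above a convex polygon (Section 4). On a convex polygon, a point that answers blocked queries in many time intervals can be found, in nearly all of them, by a binary search that makes few errors (Section 3).

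**Applications.** The following consequences hold for arbitrary real coordinates.

- For $n$ red and blue points in $\mathbb R^4$, a hyperplane minimizing the number $k$ of red points strictly above it plus blue points strictly below it can be found in $O((n+k^4)n^\varepsilon)$ expected time, by doubling and binary search on $k$.
- For $n$ points in $\mathbb R^4$, the hyperplane minimizing the largest vertical distance to all but $k$ of them can be found in the same expected time. This is a feasible 5-d problem.
- Exact nearest-neighbor queries in $\mathbb R^3$ take $O(n^\varepsilon)$ expected time after $O(n^{1+\varepsilon})$ preprocessing. This gives the last row of Table 1 (see the remark in Section 5).
- The *fatness* $(f_1+f_2)/(f_0+f_3)$ of a 4-polytope with $f_i$ faces of dimension $i$ is $O(f_0^\varepsilon)$ (see the appendix). The earlier bound was $O(f_0^{1/3})$ [8, 9].

## 2 A framework for emptiness queries in 4-d

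Let $S$ be a set of $m$ points in $\mathbb R^4$. A query is an affine function $h$. We must return a point of $S$ at which $h<0$, if one exists.

**Moving points.** A point $p=(x,y,u,v)$ has *site* $\bar p=(x,y)$. At time $\tau$ it has *height* $p(\tau)=u+\tau v$ and *position* $(\bar p,p(\tau))\in\mathbb R^3$. A *$\tau$-form*, or a form of time $\tau$, is a function
$$g(p)=p(\tau)+\alpha x+\beta y+\gamma .$$
A convex combination of forms is a form, whose time is the same combination of their times. The difference of two $\tau$-forms is an affine function of the site alone.

We first add $\delta+\delta^2x+\delta^3y+\delta^4u+\delta^5v$ to the query, for an infinitesimal $\delta>0$. This does not change which points of $S$ are negative. All our tests have bounded degree, so the perturbation costs a constant factor. We keep eight copies of the structure, obtained by swapping and negating $u$ and $v$.

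After positive scaling, we may therefore assume the following. The query $h$ is a $\tau$-form with $0<\tau<1$. Its time differs from every time chosen in preprocessing. It has a unique minimizer on $S$, which we call its *target*.

We use two known tools.

**Lemma 2.1.**

(a) *For constant $r$, one can compute in $O(m)$ time a nonempty set $X\subseteq S$ of size $O(r\log r)$ such that every affine function nonnegative on $X$ is negative at no more than $m/r$ points of $S$.*

(b) *There is an absolute constant $C$ with the following property. Given a point set $T$, a time $\sigma$ and an integer $j\ge1$, one can compute $O(1+|T|/j)$ subsets of $T$, called lists, in $O(|T|\log|T|)$ time. Each list has size at most $Cj$, and their total size is at most $C|T|$. Given a $\sigma$-form negative at no more than $j$ points of $T$, a list containing all those points can be found in time linear in the number of lists.*

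Part (a) is the $\varepsilon$-net theorem [11, 13]. Part (b) is the 3-d shallow cutting lemma [12, 5], applied to the planes dual to the positions at time $\sigma$, with the usual symbolic perturbation for degenerate inputs.

Fix $X$ as in (a). Call a form *safe* if it is nonnegative on $X$.

**Corners.** Let $K_\sigma\subset\mathbb R^4$ consist of the points whose position at time $\sigma$ lies in, or vertically above, the convex hull of the positions of $X$. This is a polyhedron, defined by inequalities in the site and the height at time $\sigma$. A $\sigma$-form that is nonnegative (or positive) on $X$ is nonnegative (or positive) on $K_\sigma$.

For $I=[\tau_0,\tau_1]\subseteq[0,1]$ with $\tau_0<\tau_1$, let $K_I=K_{\tau_0}\cap K_{\tau_1}$. In the coordinates $(\bar q,q(\tau_0),q(\tau_1))$, the site is bounded on $K_I$ and both heights are bounded below. So $K_I$ contains no line. We call its vertices the *corners* of $I$. Their number is bounded in terms of $r$, and their sites lie in the convex hull of the sites of $X$.

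**Lemma 2.2.** *Let $h$ be a form of time $(1-s)\tau_0+s\tau_1$, where $0<s<1$.*

(a) *The minimum of $h$ on $K_I$ is attained at a corner $z$. There are safe forms $g_0,g_1$ of times $\tau_0,\tau_1$ such that*
$$h-h(z)=(1-s)g_0+sg_1. \tag{1}$$

(b) *There are $O(|X|^4)$ critical times, depending only on $X$, such that if none is interior to $I$ and $h$ is safe, then $h(z)\ge0$.*

*Proof.* (a) In the coordinates above, the two heights have coefficients $1-s$ and $s$ in $h$. So $h$ is bounded below on $K_I$ and attains its minimum at a vertex $z$. By Farkas' lemma, $h-h(z)=f_0+f_1$, where $f_i$ is an affine function of the site and the height at time $\tau_i$, and is nonnegative on $K_{\tau_i}$. Comparing coefficients shows that $g_0=f_0/(1-s)$ and $g_1=f_1/s$ are forms. They are safe because $X\subseteq K_{\tau_i}$.

(b) The safe forms with time in $[0,1]$ make up a polyhedron $\Pi$ in $(\tau,\alpha,\beta,\gamma)$-space, defined by $|X|+2$ inequalities. Time is bounded on $\Pi$, so it is constant on each of the $O(|X|^4)$ minimal faces. Call these constants critical.

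If none is interior to $I$, every minimal face of $\Pi\cap\{\tau\in I\}$ has time $\tau_0$ or $\tau_1$. Thus $h$ is a convex combination of safe forms of these two times, plus a recession direction. Such a direction is an affine function of the site that is nonnegative on $X$. All these summands are nonnegative on $K_I$. □

For constant $r$, we can compute $z,g_0,g_1$ in constant time. A query $h$ with target $p$ is *blocked in $I$* if $h(z)\le h(p)$. If it is not blocked, then (1) gives $g_0(p)<0$ or $g_1(p)<0$.

**Silhouettes.** A form *exposes* $p\in S$ if it vanishes at $p$ and is positive on $S\setminus\{p\}$. The point $p$ is *alive* at time $\sigma$ if some $\sigma$-form exposes it. It *sees* a point $z$ at time $\sigma$ if some $\sigma$-form exposes it and vanishes at $z$. By convexity, the times at which $p$ is alive form an interval. So do the times at which it sees $z$, and we denote that interval by $J(p,z)$.

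**Lemma 2.3.**

(a) *Suppose that a query $h$ of time $\tau$ is blocked in $I$ by the corner $z$, and that its target $p\notin X$ is alive at both ends of $I$. Then $\tau\in J(p,z)$.*

(b) *For a given $z$, all the intervals $J(p,z)$ can be computed in $O(m\log m)$ time.*

*Proof.* (a) Forms exposing $p$ at times $\tau_0$ and $\tau_1$ are positive on $X$, hence at $z$. Combining them gives a $\tau$-form $f$ that exposes $p$ and has $f(z)>0$. The $\tau$-form $h-h(p)$ also exposes $p$, and it is nonpositive at $z$. Some convex combination of these two forms vanishes at $z$.

(b) The forms vanishing at $z$ are parametrized by $(\tau,\alpha,\beta)$. Those nonnegative on $S$ make up an intersection of $m$ halfspaces in $\mathbb R^3$, which we construct. The forms for which exactly the constraint of $p$ is tight, if there are any, make up the relative interior of a face. Its projection to the $\tau$-axis is $J(p,z)$. □

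**The structure.** Put $D=\lceil10/\varepsilon\rceil$ and $t=\lceil r^{5/D}\rceil$, where $r$ is a large constant chosen below. If $m<r$, we simply scan $S$. Otherwise:

1. Compute $X$. Cut $[0,1]$ into $t^D\ge r^5$ closed intervals with no critical time in their interiors. Make them the leaves of a complete $t$-ary *time tree* of depth $D$. Let $I_\nu$ be the union of the leaf intervals below a node $\nu$, and compute its corners.
2. Give the root the set $S\setminus X$. Each internal node $\nu$ passes every point of its set $S_\nu$ to at most $c$ of its children, and builds an *auxiliary structure*.
3. For each internal node $\nu$ and each of the $t+1$ endpoints $\sigma$ of its children's intervals, apply Lemma 2.1(b) to $S_\nu$ and $\sigma$, with $j=\lfloor m/r\rfloor$. Preprocess each list recursively.

Sections 3 and 4 implement step 2. We require the following.

> **(∗)** Let $h$ be a safe query whose target $p$ has $h(p)<0$. Let $\mu$ be a child of $\nu$ such that $I_\mu$ contains the time of $h$. If $p\in S_\nu\setminus S_\mu$ and $h$ is blocked in $I_\mu$, then the auxiliary structure of $\nu$ finds a point of $S$ at which $h<0$.

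**Answering a query.** Evaluate $h$ on $X$. If no value is negative, then $h$ is safe, and we walk down the time tree toward its time. On each edge from a node $\nu$ to a child $\mu$, we do two things. We query the auxiliary structure of $\nu$. We also compute $g_0,g_1$ for $I_\mu$, find their lists in $S_\nu$, and query these two lists recursively with $h$. Lemma 2.1(b) applies because $g_0$ and $g_1$ are safe.

Suppose that $h$ is safe and its target $p$ has $h(p)<0$. Then $p$ belongs to the root's set. Consider an edge of the walk with $p\in S_\nu$. If $h$ is not blocked in $I_\mu$, one of the two lists contains $p$, and that recursive call succeeds. If $h$ is blocked, then either $p\in S_\mu$ or (∗) applies. By Lemma 2.2(b), $h$ is not blocked in a leaf interval. So the query always succeeds.

**Analysis.** The sets $S_\nu$ at depth $i$ have total size at most $c^im$. Hence the sizes $m_1,m_2,\dots$ of all the lists satisfy
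$$m_i\le Cm/r,\qquad \sum_i m_i\le C(t+1)Dc^D\,m .$$
We have $t+1\le3r^{\varepsilon/2}$. Provided that $c$ does not depend on $r$ or $t$, we can choose $r$ so large that
$$\sum_i m_i^{1+\varepsilon}\le 3C^{1+\varepsilon}Dc^D\,r^{-\varepsilon/2}\,m^{1+\varepsilon}\le\tfrac12m^{1+\varepsilon}
\qquad\text{and}\qquad 2D(C/r)^\varepsilon\le\tfrac12 .$$

The time tree has constant size. Suppose that step 2 takes $O(m^{1+\varepsilon})$ time per node and that an auxiliary query takes $O(m^\varepsilon)$ time. Then the preprocessing and query times obey
$$P(m)\le\sum_iP(m_i)+O(m^{1+\varepsilon}),\qquad Q(m)\le2D\,Q(Cm/r)+O(m^\varepsilon).$$
Induction gives the following.

**Lemma 2.4.** *Consider a class of point sets closed under taking subsets. Suppose that for all constants $r,t$, step 2 can be implemented for this class so that (∗) holds, with $c$ depending only on $\varepsilon$, in $O(m^{1+\varepsilon})$ time per node and with auxiliary query time $O(m^\varepsilon)$. Then the class admits emptiness queries in $O(m^\varepsilon)$ time after $O(m^{1+\varepsilon})$ preprocessing.*

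The constants hidden in the two auxiliary bounds may depend arbitrarily on $r$ and $t$.

## 3 Step 2 for points above a convex polygon

Call $S$ *polygonal* if its sites are distinct and are all vertices of their convex hull. In a polygonal set every point is alive at all times: take a form vanishing at the point, and add a large multiple of an affine function that vanishes at its site and is positive at the other sites.

The points of $X$ cut the cyclic order of the polygon into *arcs*, which partition $S\setminus X$.

**Lemma 3.1.** *Let $p,a,q$ occur in this order on one arc, and let $\bar z$ lie in the convex hull of the sites of $X$. Then the open segments $\bar p\bar q$ and $\bar a\bar z$ intersect.*

*Proof.* The line through $\bar p$ and $\bar q$ strictly separates $\bar a$ from all sites of $X$, and hence from $\bar z$. So the open segment $\bar a\bar z$ crosses this line. The crossing point is in the polygon and is not a vertex, so it lies strictly between $\bar p$ and $\bar q$. □

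Fix a node $\nu$ whose children have intervals $I_1,\dots,I_t$. Let $L=\lceil\log_2m\rceil$. Fix $\eta\in(0,1/2)$ whose binary entropy is at most $\varepsilon/2$.

**Groups.** The *signature* of $p\in S_\nu$ is the set of indices $i$ such that $p$ sees some corner of $I_i$ at some time in $I_i$. Lemma 2.3(b) gives all signatures in $O(m\log m)$ time. Partition $S_\nu$ into at most $|X|2^t$ *groups* according to arc and signature.

Store each group, in arc order, at the leaves of a binary search tree of depth at most $L$. An internal search node has two *pivots*: the last point $a$ of its left subtree and the first point $a'$ of its right subtree.

**Advice.** At a search node, a query $h$ of time $\tau$ receives advice, left or right, as follows.

The pivots are consecutive in the group. So there is an affine function $\lambda$ of the site that vanishes at $a,a'$ and is positive on $X$ and on the rest of the group. Any two $\tau$-forms vanishing at $a,a'$ differ by a multiple of $\lambda$.

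For $w\in X$, let $g_w$ be the unique $\tau$-form vanishing at $a,a',w$. Choose the $w$ for which $g_w$ is largest on the side $\lambda>0$. The difference $\ell=h-g_w$ is an affine function of the site. Find a point $q$ of the group that minimizes $\ell$, in $O(\log m)$ time by binary search on a convex polygon. The advice is *left* if $q$ precedes $a'$, and *right* otherwise.

To analyze the advice, let $p\ne a,a'$ be a point of the group. Let $e_\sigma$ be the $\sigma$-form vanishing at $p,a,a'$. It depends affinely on $\sigma$, so
$$E(p,a,a')=\{\sigma: e_\sigma\text{ is safe}\}$$
is an interval, computable in constant time.

**Lemma 3.2.** *Suppose that $h$ is safe, $h(a),h(a')\ge0$, and $h(p)\le0$. If $\tau\notin E(p,a,a')$, then the advice points to the side containing $p$.*

*Proof.* Some $w'\in X$ has $e_\tau(w')<0$. Then $g_{w'}=e_\tau+\kappa\lambda$ with $\kappa>0$. The chosen $w$ therefore satisfies $g_w(p)\ge g_{w'}(p)>0$. Hence $\ell(q)\le\ell(p)<0$.

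On the other hand, $\ell$ agrees with $h$ at $a,a',w$, so it is nonnegative there. In particular, $q$ is not a pivot. If $p$ and $q$ were on opposite sides, Lemma 3.1 would give a point common to the segments $\bar p\bar q$ and $\bar a\bar w$. There $\ell$ would be both negative and nonnegative. □

**Lemma 3.3.** *At most two indices $i$ in the signature of the group have $I_i\cap E(p,a,a')\ne\emptyset$.*

*Proof.* Write $E=E(p,a,a')$. At most two of the intervals $I_i$ meet $E$ without being contained in it. So it suffices to show that $I_i\not\subseteq E$ for every $i$ in the signature.

By symmetry, assume that the order is $p,a,a'$. The pivot $a$ belongs to the group, so it sees a corner $z$ of $I_i$ at some time $\sigma\in I_i$. Let $f$ be a $\sigma$-form that exposes $a$ and vanishes at $z$.

Suppose that $I_i\subseteq E$. Then $e_\sigma$ is a convex combination of safe forms at the two ends of $I_i$, so $e_\sigma(z)\ge0$. The difference $f-e_\sigma$ is an affine function of the site. It is zero at $a$, nonpositive at $z$, and positive at $p$ and $a'$. This contradicts Lemma 3.1. □

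**Passing points down.** Call a search node on the path to $p$ *doubtful for $(p,i)$* if its pivots $a,a'$ differ from $p$ and $I_i$ meets $E(p,a,a')$. We pass $p$ to the $i$-th child of $\nu$ if $i$ is in its signature and more than $\eta L$ nodes are doubtful for $(p,i)$.

By Lemma 3.3, the numbers of doubtful nodes sum to at most $2L$ over all $i$ in the signature. So $p$ is passed to at most $c=\lceil2/\eta\rceil$ children, regardless of $r$ and $t$. All these decisions take $O(m\log m)$ time.

**The auxiliary query.** We search with errors, in the spirit of Rivest et al. [17]. In each group, follow every path from the root that disobeys the advice at most $\eta L$ times. Evaluate $h$ at all pivots and leaves encountered. The number of nodes visited per group is at most
$$(L+1)\sum_{j\le\eta L}\binom Lj=O(m^{\varepsilon/2}\log m),$$
so the query takes $O(m^\varepsilon)$ time.

To verify (∗), let $h$ be blocked in $I_i$. By Lemma 2.3(a), $i$ is in the signature of the target $p$. Since $p$ was not passed to child $i$, at most $\eta L$ nodes on its path are doubtful. Unless a negative pivot is found first, Lemma 3.2 shows that the advice is correct at all other nodes of the path. The search then reaches $p$.

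Lemma 2.4 now gives:

**Theorem 3.4.** *For a polygonal set of $m$ points in $\mathbb R^4$, emptiness queries can be answered in $O(m^\varepsilon)$ time after $O(m^{1+\varepsilon})$ preprocessing.*

## 4 Step 2 for arbitrary points

Now let $S$ be arbitrary. Again fix a node $\nu$ with child intervals $I_1,\dots,I_t$.

**Passing points down.** If $p$ is not alive at time $\sigma$, then by separation its position lies on or above a convex combination of the positions of other points:
$$\bar p=\sum_q\theta_q\bar q,\qquad p(\sigma)\ge\sum_q\theta_q\,q(\sigma).$$
The inequality is affine in time. It therefore persists on $(-\infty,\sigma]$ or on $[\sigma,\infty)$, and certifies that $p$ is never alive on that halfline.

For a fixed $\sigma$, we find all alive points, and a certificate for every other point, in $O(m\log m)$ time. To do so, construct the lower hull of the positions, triangulate it, and locate each site in its projection. Points with equal positions certify each other.

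Do this at all $t+1$ endpoints. Pass $p\in S_\nu$ to child $i$ unless $p$ is alive at both ends of $I_i$ or one of its certificates covers $I_i$.

This passes $p$ to at most $c=2$ children. If $p$ is alive at some endpoints, these are consecutive, and only the two intervals adjoining this run can receive $p$. If it is alive at none, at most one child receives it. Indeed, any two children are separated by an endpoint, whose certificate covers one of them.

**Silhouettes are polygonal.** Suppose that all points of a set $G\subseteq S$ see a point $z$ at one common time $\sigma$. We show how to answer emptiness queries on $G$ using Theorem 3.4. We may assume $|G|\ge3$.

Let $\pi(q)=(\bar q-\bar z,\ q(\sigma)-z(\sigma))\in\mathbb R^3$. A $\sigma$-form vanishing at $z$ is a linear function of $\pi(q)$. So for each $p\in G$ there is a linear function that is zero at $\pi(p)$ and positive at $\pi(q)$ for every other $q\in G$. The sum of these functions is positive on all of $\pi(G)$. By 3-d linear programming, we can therefore find a linear function $\phi_0$ of $\pi(q)$ that is positive for all $q\in G$.

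Extend $\phi_0$ to a basis $\phi_0,\phi_1,\phi_2$ of the linear functions of $\pi(q)$. Extend this to a basis $\phi_0,\dots,\phi_4$ of the affine functions on $\mathbb R^4$. Map
$$q\ \longmapsto\ \bigl(\phi_1(q),\phi_2(q),\phi_3(q),\phi_4(q)\bigr)/\phi_0(q).$$

The exposing functions, divided by $\phi_0$, are affine in the first two new coordinates. So the image of $G$ is polygonal. For any query $h$, the function $h/\phi_0$ is affine in the four new coordinates and has the same signs as $h$ on $G$. Theorem 3.4, used with $\varepsilon/2$, thus applies.

**The auxiliary structure.** For each corner $z$ of each $I_i$, build an interval tree on the nonempty intervals $J(p,z)$, $p\in S_\nu$. Explicitly, choose one time from each interval, and let $\sigma$ be the median. Store at the root the set $G$ of points whose intervals contain $\sigma$. Recurse on the intervals to the left of $\sigma$ and on those to the right.

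The tree has depth $O(\log m)$ and stores each point at most once. Preprocess each stored set $G$ as above. There are constantly many trees, so the total time is $O(m^{1+\varepsilon})$.

Given a query of time $\tau\in I_i$, take the corner $z$ from Lemma 2.2(a). Query every set $G$ on the search path for $\tau$ in the tree of $z$. This takes $O(m^{\varepsilon/2}\log m)$ time.

To verify (∗), note that the target $p$ is alive at time $\tau$, so no certificate covers $I_i$. Since $p$ was not passed to child $i$, it is alive at both ends of $I_i$. Lemma 2.3(a) gives $\tau\in J(p,z)$. Hence $p$ belongs to one of the sets queried, and that query succeeds.

A second application of Lemma 2.4 gives our main tool:

**Theorem 4.1.** *For every fixed $\varepsilon>0$, any $n$ points in $\mathbb R^4$ can be preprocessed in $O(n^{1+\varepsilon})$ time and space on a real RAM, so that in $O(n^\varepsilon)$ time one can find a point in a query open halfspace or report that there is none. Both algorithms are deterministic.*

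## 5 An algorithm for LP with violations in 4-d and beyond

As usual, we confine the search to a box $\Gamma=[-M,M]^d$ with $M$ symbolically large. Order points by objective value, breaking ties lexicographically, and write $\prec$ for this order. For a flat $F$ and a set $G$ of halfspaces, let $\operatorname{opt}(F,G)$ be the least point of $F\cap\Gamma$ lying in all of them, or $\infty$ if there is none.

We first convert Theorem 4.1 into the queries we need. Reductions of this kind are known [3, 15], and we include one based on Seidel's algorithm [18].

**Lemma 5.1.** *A set $G$ of $n$ halfspaces in $\mathbb R^4$ can be preprocessed in $O(n^{1+\varepsilon})$ time to support two operations.*

(a) *List the halfspaces violated by a given point, with $O(n^\varepsilon)$ delay.*

(b) *Compute $\operatorname{opt}(F,G)$ for a given flat and objective in $O(n^\varepsilon)$ expected time, provided that the query is independent of the structure's random choices.*

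*Proof.* Represent the halfspace $a\cdot q+b\ge0$ by $(a,b)\in\mathbb R^5$. Classify the nonzero vectors by the position and sign of their first nonzero entry, and scale that entry to $\pm1$. Within each class, testing whether a point violates some halfspace is an emptiness query in $\mathbb R^4$.

Order the halfspaces randomly as $h_1,\dots,h_n$. Build a balanced binary tree on this order, with emptiness structures at every node. A depth-first search lists the violated halfspaces in order, which proves (a).

For (b), we compute $\operatorname{opt}(F,\{h_1,\dots,h_j\})$ as follows. Start with $w=\operatorname{opt}(F,\emptyset)$. While $w\ne\infty$ and the first halfspace $h_i$ violated by $w$ has $i\le j$, recursively set
$$w=\operatorname{opt}(F\cap\partial h_i,\{h_1,\dots,h_{i-1}\}).$$
By convexity, this equals $\operatorname{opt}(F,\{h_1,\dots,h_i\})$.

An optimum, finite or not, is determined by at most five halfspaces. So step $i$ causes a recursive call with probability at most $5/i$. Conditioned on $h_i$ and on the set of earlier halfspaces, their order is still random. Each call lowers the dimension of the flat, so the expected number of calls is $\log^{O(1)}n$. □

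Let $H$ be the $n$ input halfspaces in $\mathbb R^d$, where $d\ge4$ and $1\le k<n$. Assign them independently and uniformly to $k+1$ classes $H_0,\dots,H_k$. The following procedure finds the least point $v^*$ of $F\cap\Gamma$ with at most $k$ violations, or returns $\infty$. We call it with $F=\mathbb R^d$.

1. Let $v$ be the least of $\operatorname{opt}(F,H_0),\dots,\operatorname{opt}(F,H_k)$. If $v=\infty$, return $\infty$.
2. List the set $V\subseteq H$ of halfspaces violated by $v$. If $|V|\le k$, return $v$.
3. If $\dim F\ge2$, recurse on each nonempty flat $F\cap\partial h$, $h\in V$, and return the least answer.
4. If $F$ is a line, return the least point $F\cap\partial h$, $h\in V$, that lies in $\Gamma$ and has at most $k$ violations, if there is one.

**Correctness.** We use Clarkson's observation [7] that the violators of a sample's optimum include a constraint defining the true optimum.

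If $v^*$ exists, it satisfies some class completely, so $v\preceq v^*$. This justifies steps 1 and 2. If the procedure goes further, then $v\prec v^*$. Moving slightly from $v^*$ toward $v$ gives a smaller point, which must violate some halfspace $h$ that $v^*$ satisfies. Hence $v^*\in\partial h$ and $h\in V$. Since $v\notin\partial h$, the flat $F\cap\partial h$ has dimension one less than $F$.

**The size of $V$.** There are $O(n^d)$ distinct sets of violated halfspaces. A given set of size at least $K=(2d+2)(k+1)\ln n$ misses a given class with probability at most $n^{-2d-2}$. Every set $V$ in the procedure misses a class. So with probability $1-O(n^{-d-1})$, all of them have size at most $K$.

**Steps 1 and 2.** On flats of dimension at least five, we use linear-time LP [18] and a scan, in $O(n)$ expected time. On reaching a 4-flat, we restrict the halfspaces to it and build the structures of Lemma 5.1 for $H$ and for each class. These steps then take $O((k+|V|)n^\varepsilon)$ expected time on that flat and on each of its subflats. The flats visited depend only on the classes, so the independence condition of the lemma holds.

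**Step 4.** Sort the candidates in $\Gamma$ that follow $v$ as $w_1\prec w_2\prec\cdots$. Let $V_j$ be the set of halfspaces outside $V$ that $w_j$ violates. Every halfspace outside $V$ contains $v$, so $V_1\subseteq V_2\subseteq\cdots$.

Find the last $j$ with $|V_j|\le k$ by binary search. Each test lists at most $|V|+k+1$ violators. Later candidates have too many violations. The candidates $w_1,\dots,w_j$ violate only halfspaces of $V\cup V_j$, so one sorted sweep gives all their counts. This step takes $O((k+|V|)n^\varepsilon\log n)$ time.

**Total time.** When every $V$ has size at most $K$, we visit $O(K^{d-i})$ flats of dimension $i\ge1$. The expected time is then $O(K^{d-4}n^{1+\varepsilon}+K^dn^\varepsilon\log n)$. Otherwise the same bound holds with $n$ in place of $K$, and this event contributes negligibly to the expectation.

For the feasible case we invoke [4, Lemma 4.1]. It transfers an expected bound $T(n,k)$ for the general case in dimension $d$ to the feasible case in dimension $d+1$, whenever $T(n,k)/n^\varepsilon$ is increasing in $n$. After adjusting $\varepsilon$, we obtain:

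**Theorem 5.2.** *Fix $d\ge4$ and $\varepsilon>0$. For $n$ halfspaces in $\mathbb R^d$ and $1\le k<n$, LP with at most $k$ violations can be solved in $O((nk^{d-4}+k^d)n^\varepsilon)$ expected time on a real RAM. The same bound holds for $n$ halfspaces in $\mathbb R^{d+1}$ that have a common point. For $d=4$ the bound is $O((n+k^4)n^\varepsilon)$.*

**Remark.** Under the standard lifting map, a nearest-neighbor query in $\mathbb R^3$ is an LP query on a vertical line in $\mathbb R^4$. Lemma 5.1(b) therefore answers it in $O(n^\varepsilon)$ expected time. Querying each red point against the blue points solves bichromatic closest pair in $O(n^{1+\varepsilon})$ expected time. The Euclidean minimum spanning tree reduces to that problem with polylogarithmic overhead [1].

## 6 Conclusions

The quadratic size of 4-polytopes does not prevent near-linear halfspace searching, and LP with violations in 4-d can be solved within a factor $n^\varepsilon$ of $n+k^4$. Our constants grow very quickly as $\varepsilon\to0$, and it is natural to ask whether polylogarithmic factors can replace $n^\varepsilon$.

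For $d\ge5$, Theorem 5.2 gives $O(k^{d+\varepsilon})$ when $k\ge n^{1/4}$, but leaves a gap for smaller $k$. Extending Theorem 4.1 to $\mathbb R^5$ would solve Hopcroft's problem in near-linear time [10].

## Appendix: Counting the faces of a 4-polytope

Some 4-polytopes have no realization with rational coordinates [16]. Our construction accepts arbitrary real points, so it can be used to count incidences in every 4-polytope.

Let $P$ be a 4-polytope. Represent each facet by an affine function $h$ that is nonnegative on $P$ and vanishes on that facet.

**Lemma A.1.** *Suppose that the coefficient vectors of $n'$ facets satisfy a common nontrivial homogeneous linear equation. Then these facets have $O(m'+n')$ incidences with any $m'$ vertices.*

*Proof.* In the polar polytope $P^*$, the facets become $n'$ vertices on a common hyperplane. Their convex hull $R$ has dimension at most three. The $m'$ vertices become facets of $P^*$. Those containing at most two vertices of $R$ contribute at most $2m'$ incidences. Each of the others meets $R$ in a face of dimension at least two, and such a face lies in at most two facets of $P^*$. By Euler's formula, these faces of $R$ have $O(n')$ vertices in total. □

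Let $P$ have $m$ vertices and $n$ facets. Build the structure of Theorem 4.1 on the vertices, and run each facet function through it without perturbation. Since no value is negative, no search stops early.

When $h$ reaches a structure, general or polygonal, we discard it there in any of three cases:

- its coefficient of $u$ or of $v$ is zero;
- its time is an endpoint in the time tree;
- it vanishes at a point of $X$ or at a corner.

These are constantly many nontrivial homogeneous linear conditions. This remains true after the map of Section 4, which acts on coefficient vectors as a linear isomorphism. By Lemma A.1, a structure on $m'$ points that is reached by $n'$ facets loses $O(m'+n')$ incidences in this way. Over all structures, $\sum m'$ is bounded by the preprocessing time and $\sum n'$ by the total query time. So $O(m^{1+\varepsilon}+nm^\varepsilon)$ incidences are lost.

Now suppose that $h$ is not discarded at some structure, and let $p$ be any point of that structure with $h(p)=0$. We claim that $h$ is either evaluated at $p$ or sent to a substructure containing $p$. Here $h$ is positive on $X$, so it is safe and $p\notin X$. The earlier correctness proofs apply with $p$ as the target, for the following reasons.

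- For each interval on the walk, the minimizing corner $z$ has $h(z)\ne0$. If $h(z)>0$, then (1) puts $p$ in one of the two lists. This always happens at a leaf, by Lemma 2.2(b) applied to $h-\min_Xh$.
- If $h(z)<0$, the conclusion of Lemma 2.3(a) still holds. The convex combination in its proof gives positive weight to the exposing form $f$, so it exposes $p$.
- In Section 4, no certificate covers the child interval containing the time of $h$. Indeed, $p$ is a vertex of $P$, so some affine function vanishes at $p$ and is positive at all other vertices. Adding a small multiple of it to $h$ and rescaling shows that $p$ is alive at a time inside that interval.
- In Section 3, Lemma 3.2 requires only $h(p)\le0$.

Every incidence that is not lost therefore ends in an evaluation of $h$ at $p$. There are $O(nm^\varepsilon)$ evaluations in all. Finally, a facet with $s$ vertices has $O(s)$ edges and 2-faces. This establishes:

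**Theorem A.2.** *For every fixed $\varepsilon>0$, a convex 4-polytope with $m$ vertices and $n$ facets has $O((m+n)m^\varepsilon)$ vertex–facet incidences, edges and 2-faces. In particular, its fatness is $O(m^\varepsilon)$.*
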